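# Walker Interplay: Characterizing the Train–Test Gap of Transductive GNNs on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a transductive graph neural network (GNN) depends on where the training nodes lie relative to the test nodes. Sun et al. (2024) measured this dependence by counting nearby train–test pairs. We show that such counts do not control the generalization gap for a prescribed split, and we identify a quantity that does. The *walker interplay* compares a few independent random walkers started at a training node with walkers started at a test node. For nonlinear mean-aggregation networks of depth $L$ and any width, the gap is at most 37 times the deficit in $t$-step interplay, plus a remainder of order $\sqrt{t/L}$. No spectral gap or homophily is assumed. Conversely, on every graph, for every split and labeling, a ReLU GCN of hidden width two with suitable features attains the $L$-step deficit up to a factor $5K$, where $K$ is the number of classes. The order of the remainder is optimal as well. Thus the interplay determines, up to constants, the depth at which norm-bounded GNNs generalize uniformly.

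## 1 Introduction

In transductive node classification, a GNN is fitted on a set $S$ of $m$ nodes and evaluated on another set $U$ in the same graph. The split is often far from uniform, so a useful bound must describe how the graph relates the two sets. For an $L$-layer GCN of width $h$, Sun et al. (2024, Theorem 1) state that, with probability $1-\delta$,

$$r_{U,0}(f)\le R_{S,\gamma}(f)+O\left(\sqrt{\frac{B_x^2L^2h\ln(4Lh)\Pi\Sigma+\ln\frac{Lm}{\delta}}{\gamma^2m}}+K^2B_x^2\Big(1-\frac{2\mathcal I_L}{d_{\max}}\Big)^2B_w^L\right).\tag{1}$$

Here $B_x$ bounds the features, $B_w$ bounds the spectral norms of the weights, $\Pi=\prod_l\|W_l\|_F^2$, and $\Sigma=\sum_l\|W_l\|_F^2/\|W_l\|_2^2$. The $L$-hop interplay $\mathcal I_L$ is the average of $(L+1-\operatorname{dist}(i,j))_+$ over $S\times U$. The proof treats the split as prescribed and the labels as random. In that setting (1) can fail, even when all labels agree (Proposition 2).

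Table 1 lists the closest other results. Ma et al. (2021) allow prescribed splits, but require aggregation to be completed before the trainable network is applied. Park et al. (2026) bound the gap by transport distances between learned representations. Their a priori estimate of these distances decays at the global spectral rate, which can be arbitrarily slow. To our knowledge, no earlier structural bound has a matching converse on every graph and split.

Table 1: Structure-dependent bounds for transductive GNNs.

| Works | Analysis framework | Split | Graph-specific information |
|---|---|---|---|
| Esser et al. (2021) | Rademacher complexity | random | graph diffusion |
| Ma et al. (2021) | PAC-Bayesian | prescribed | distance of aggregated features |
| Sun et al. (2024) | PAC-Bayesian | prescribed | counts of nearby pairs |
| Vasileiou et al. (2025) | robustness, stability | random | covers of computation trees |
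| Park et al. (2026) | optimal transport | random or prescribed | representations, spectral gap |
| This paper | random walks, random cuts | prescribed | walker interplay |

**Upper-bound perspective:** a walker that carries the label of its starting node detects label shift between $S$ and $U$. Several walkers from one node detect whether its receptive field straddles dissimilar regions. These two tests involve only the linear random walk, yet they control all nonlinear networks.

**Lower-bound perspective:** whenever either test separates $S$ from $U$, a narrow ReLU GCN turns the separation into a generalization gap. **We make three contributions.**

**1) A bound for every split.** Theorem 1 replaces the structural term of (1) by an interplay deficit with an absolute constant in front. The weight norms enter this term only through the number of walkers.

**2) Optimality of both terms.** Theorem 2 matches the interplay term on every instance. Theorem 3 shows that the remainder has the best possible order in $t/L$.

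**3) The depth needed for generalization.** Corollary 1 characterizes this depth on every graph. It is $\Theta((N/m)^{2/d})$ on $d$-dimensional tori with $N$ nodes and $m$ random training nodes, and $\Theta(\log(N/m))$ on expanders.

## 2 Generalization Error Bound via Random Walkers

### 2.1 Problem setup and preliminaries

**Transductive node classification.** Let $G$ be an undirected graph on a set $V$ of $N$ nodes, with adjacency matrix $A$. Nonnegative edge weights are allowed. Let $d_i$ be the row sums of $A+I$, and set

$$P=\operatorname{diag}(d)^{-1}(A+I),\qquad \mu_i=\frac{d_i}{\sum_jd_j}.$$

The walk $P$ is reversible with respect to $\mu$. It is also the normalization used in the proof of Sun et al.

The sets $S,U$ are disjoint and nonempty, and $\mathbb E_S,\mathbb E_U$ denote uniform averages over them. The label $y_i\in\{1,\dots,K\}$, with $K\ge2$, has an arbitrary law $\eta_i$. Point masses are allowed.

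**Networks.** We write $|\cdot|$ for the Euclidean norm. Features satisfy $|x_i|\le B_x$, and

$$h_0(i)=x_i,\qquad h_l(i)=\phi_l\big((Ph_{l-1})(i)\big),\qquad f(i)=h_L(i)\in\mathbb R^K.$$

Each $\phi_l$ is a $w_l$-Lipschitz map between Euclidean spaces of any dimensions. A *ReLU GCN* has $\phi_l(z)=\operatorname{ReLU}(zW_l)$ and $w_l=\|W_l\|_2$. The general class also allows biases and MLP updates.

Put $B_l=B_xw_1\cdots w_l$. Given a margin $\gamma>0$, let $\mathcal H_L(\rho)$ contain all outputs $f$ obtained from features and networks with $B_L\le\rho\gamma$.

**Ramp loss.** Let $\mathcal M(z,k)=z_k-\max_{k'\ne k}z_{k'}$, and let $\operatorname{clip}$ denote truncation to $[0,1]$. Put $\Phi^\gamma(a)=1-\operatorname{clip}(a/\gamma)$ and $\Phi^0(a)=\mathbf 1[a\le0]$. Define

$$R_{S,\gamma}(f)=\mathbb E_S\,\Phi^\gamma(\mathcal M(f(i),y_i)),\qquad r_{S,\gamma}(f)=\mathbb E_S\sum_k\eta_i(k)\Phi^\gamma(\mathcal M(f(i),k)),$$

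and define $r_{U,\gamma}$ in the same way. Note that $r_{U,0}\le r_{U,\gamma}$.

**Graph parameters.** For $1\le t\le L$, with $0^0=1$, put

$$\kappa=\frac1{|U|^2}\sum_{j\in U}\frac1{\mu_j},\qquad \Lambda_{t,L}=\max_{\lambda\in\operatorname{spec}P}\lambda^{2(L-t)}(1-\lambda^{2t}).$$

If $|U|\ge N/2$, then $\kappa\le2d_{\rm avg}/d_{\min}$, however small $S$ is. On every graph,

$$\Lambda_{t,L}\le t/L.\tag{2}$$

Indeed, the numbers $(1-\lambda^2)\lambda^{2s}$ for $0\le s<L$ are nonincreasing and sum to at most one. The expression being maximized is the sum of the last $t$ of them.

### 2.2 The interplay bound and its optimality

**Smoothing by nonlinear layers.** The first lemma says that nonlinear layers reduce local variance at the worst-case rate of linear diffusion, up to a constant.

**Lemma 1 (Local variance).** *Let $\sigma(i)^2=\sum_vP^t(i,v)\,|h_{L-t}(v)-(P^th_{L-t})(i)|^2$. Then*

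$$\sum_i\mu_i\,\sigma(i)^2\le 2e\,B_{L-t}^2\,\Lambda_{t,L}.$$

This controls a large test set, but it says little about a small or atypical training set. The interplay transfers the control from $U$ to $S$.

**Definition 1 (Walker interplay).** *For $t\ge1$ and $n\ge2$, let*

$$a_t=\frac12\sum_{k,v}\Big|\mathbb E_S\big[\eta_i(k)P^t(i,v)\big]-\mathbb E_U\big[\eta_j(k)P^t(j,v)\big]\Big|,$$

$$b_{t,n}=\max_{T\subseteq V}\Big|\mathbb E_S\big[P^t(i,T)^n\big]-\mathbb E_U\big[P^t(j,T)^n\big]\Big|.$$

*The $t$-step, $n$-walker interplay is $\mathcal J_{t,n}=1-\max\{a_t,b_{t,n}\}\in[0,1]$.*

Thus $a_t$ is the total variation distance between the training and test laws of the pair (starting label, endpoint). The term $b_{t,n}$ compares the probabilities that $n$ independent walkers from a common node all end in $T$. Neither term depends on the features or the network.

The proof of the main theorem, in Appendix B.2, has two steps: 1) replace each output by a function of one walker's endpoint, at the cost of a local spread; 2) detect this spread with a random cut, so that $b_{t,n}$ compares its training and test averages.

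**Theorem 1 (Generalization bound with walker interplay).** *Let $\rho\ge1$, $n=\lceil\rho\rceil+1$ and $1\le t\le L$. Every $f\in\mathcal H_L(\rho)$ satisfies*

$$|r_{U,\gamma}(f)-r_{S,\gamma}(f)|\le 37\,(1-\mathcal J_{t,n})+56\,\rho\sqrt{n\kappa\Lambda_{t,L}},\tag{3}$$

*and also the two-walker bound*

$$|r_{U,\gamma}(f)-r_{S,\gamma}(f)|\le a_t+18\rho\,b_{t,2}+13\,\rho\sqrt{\kappa\Lambda_{t,L}}.\tag{4}$$

*Let $E_t$ be the smaller right-hand side, and let $\nu_t=\mathbb E_S[P^{2t}(i,i)/\mu_i]$. If the training labels are independent, then with probability at least $1-\delta$, simultaneously for all $t,\rho,\gamma$ and $f\in\mathcal H_L(\rho)$,*

$$r_{U,0}(f)\le R_{S,\gamma}(f)+E_t+\frac12\sqrt{\frac{K\nu_t}m}+\sqrt{\frac{\ln(L/\delta)}{2m}}.\tag{5}$$

For deterministic labels the last two terms can be dropped, since $r_{S,\gamma}=R_{S,\gamma}$. For random labels they can be replaced by any valid capacity bound on $r_{S,\gamma}-R_{S,\gamma}$.

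**The interplay term is necessary on every instance.**

**Theorem 2 (Converse).** *Let $\rho\ge2$ and $n=\lceil\rho\rceil+1$. For every graph, split, choice of label laws and depth $L$, there are features and a ReLU GCN $f\in\mathcal H_L(\rho)$ of hidden width at most two such that*

$$r_{U,\gamma}(f)-r_{S,\gamma}(f)\ge\frac{1-\mathcal J_{L,n}}{5K}.$$

*For every $\varepsilon>0$, there is also such an $f\in\mathcal H_L(\sqrt2\rho)$ with*

$$r_{U,0}(f)-r_{S,\varepsilon\gamma}(f)\ge\frac{1-\mathcal J_{L,n}}{5K}-\varepsilon.$$

These networks do not depend on the sampled labels. Taking disjoint copies of an instance preserves their gap while $m\to\infty$. Hence no vanishing capacity term can substitute for the interplay.

**The remainder is necessary too.** Nonlinear layers can create a gap even when the interplay is almost perfect.

**Theorem 3 (Optimal remainder).** *Let $q\ge4$ be a power of two. For infinitely many $t$, with $L=q^2t$, the following holds for every $\varepsilon>0$. There are a weighted graph and a split, with all labels equal, $\kappa\le2$ and $\mathcal J_{t,4}\ge1-\varepsilon$, on which a ReLU GCN $f\in\mathcal H_L(3)$ of hidden width four satisfies*

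$$r_{U,\gamma}(f)-r_{S,\gamma}(f)\ge\frac1{20}\sqrt{t/L}.$$

## 3 Enhancing Generalization via Depth

**Intuition.** A network can treat $S$ and $U$ differently for as long as the walkers can tell them apart. A constant multiple of that time removes the difference for every norm-bounded network.

Fix $\rho\ge2$ and $n=\lceil\rho\rceil+1$. Define the *interplay time*

$$\tau(\varepsilon)=\min\{t\ge1:\mathcal J_{t,n}\ge1-\varepsilon\}.$$

Let $L^*(\varepsilon)$ be the least depth such that $|r_{U,\gamma}-r_{S,\gamma}|\le\varepsilon$ on $\mathcal H_L(\rho)$ for all $L\ge L^*(\varepsilon)$. Either quantity may be infinite.

**Corollary 1 (Generalization depth).** *For every instance and $0<\varepsilon<1$,*

$$\tau(5K\varepsilon)\le L^*(\varepsilon)\le\left\lceil\frac{112^2\rho^2n\kappa}{\varepsilon^2}\right\rceil\tau(\varepsilon/74).$$

*If all eigenvalues of $P$ other than $1$ have modulus at most $\lambda_*\in(0,1)$, then also*

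$$L^*(\varepsilon)\le\tau(\varepsilon/74)+\left\lceil\frac{\ln(112\rho\sqrt{n\kappa}/\varepsilon)}{\ln(1/\lambda_*)}\right\rceil.$$

*Proof.* The lower bound is Theorem 2 at depth $L^*(\varepsilon)$. For the upper bounds, take $t=\tau(\varepsilon/74)$ in (3). The first term is at most $\varepsilon/2$. At the stated depths and beyond, so is the second, by (2) or by $\Lambda_{t,L}\le\lambda_*^{2(L-t)}$. ∎

By Theorem 3, the order $\varepsilon^{-2}$ cannot be reduced.

**Comparison with other structural bounds.** Suppose a number $\Gamma$ bounds the gap of all ReLU GCNs in $\mathcal H_L(\rho)$ on some instance. It may depend on the graph, split and label laws in any way. Theorem 2 gives $1-\mathcal J_{L,n}\le5K\Gamma$. Then (3) gives the bound $185K\Gamma+\varepsilon$ at depth $O(\rho^3\kappa L/\varepsilon^2)$. Up to these factors, Theorem 1 is at least as strong as every bound that is uniform over features.

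## 4 Case Studies

### 4.1 Tori and expanders

**Proposition 1.** *Let $G$ be regular, $m\le N/2$ and $U=V\setminus S$, with arbitrary label laws. If $S$ is uniformly random, then*

$$\mathbb E[1-\mathcal J_{t,n}]\le(\sqrt K+8n)\sqrt{\operatorname{tr}(P^{2t})/m}.$$

*For any $S$, if $P^t(i,T)\ge p$ for all $i\in S$, then $1-\mathcal J_{t,n}\ge p-2|T|/N$.*

Fix $K$, $\rho\ge2$ and $\varepsilon\le1/(10K)$, and let $m$ exceed a sufficiently large constant. By Markov's inequality, the upper bounds below hold for at least 90% of splits. The lower bounds hold for all splits.

**Results on tori.** In fixed dimension $d$, the Fourier eigenvalues give $\operatorname{tr}P^{2t}=O(1+Nt^{-d/2})$. For the lower bound, let $T$ be the union of the Euclidean balls of radius $2\sqrt t$ around $S$. Then $p\ge3/4$ by Chebyshev's inequality, and $|T|=O(mt^{d/2})$. Corollary 1 gives

$$L^*(\varepsilon)=\Theta\big((N/m)^{2/d}\big).$$

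**Results on expanders.** For connected graphs with fixed degree $d$ and fixed $\lambda_*<1$, we have $\operatorname{tr}P^{2t}\le1+N\lambda_*^{2t}$. Balls of radius $t$ give $p=1$ and $|T|\le m(d+1)^t$. Hence

$$L^*(\varepsilon)=\Theta\big(\log(N/m)\big).$$

The depth estimate of Park et al. (2026) has a prefactor that can be of order $\sqrt N$. It then needs depth of order $N^{2/d}\log N$ on tori and $\log N$ on expanders. When a fixed fraction of the nodes is labeled, our result shows that constant depth suffices in both cases.

### 4.2 Further study and discussion

**Hop counts do not suffice.**

**Proposition 2.** *There is a sequence of unweighted regular graphs, prescribed splits and ReLU GCNs, with all labels equal, for which $r_{U,0}(f)=1$ while the right-hand side of (1) tends to zero.*

This does not concern uniformly random splits.

**One walker does not suffice.** Join a single training node to every node of two disjoint $M$-cliques. Let the cliques form $U$, and give all nodes the same label. Then $a_t\le a_1\le1/M$. Taking $T$ to be one clique gives $b_{t,n}\ge\frac12(1-nt/M)-2^{-n}$. By Theorem 2, the worst-case gap stays bounded below whenever $nL\le M/4$.

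**Computing the structural term.** We have $b_{t,2}=\max_T|\mathbf 1_T^\top C\mathbf 1_T|$, where

$$C=(P^t)^\top\operatorname{diag}(\mathbf 1_S/m-\mathbf 1_U/|U|)P^t.$$

For any $T,T'$, the number $2\,\mathbf 1_T^\top C\mathbf 1_{T'}$ is a signed sum of the values of this quadratic form on $T\cup T'$, $T\cap T'$, $T\setminus T'$ and $T'\setminus T$. So $b_{t,2}$ is within a factor two of the cut norm of $C$. The cut norm has a polynomial-time constant-factor approximation (Alon & Naor, 2006).

**Symmetric normalization.** By homogeneity, a symmetrically normalized ReLU GCN outputs $\sqrt{d_i}\,f'(i)$, where $f'$ uses $P$ and the features $x_i/\sqrt{d_i}$. Apply (5) to $f'$ with margin $\gamma/\sqrt{d_{\max}}$. This proves (5) for the symmetric network, with $\rho$ replaced by $\rho\sqrt{d_{\max}/d_{\min}}$.

## 5 Conclusion and Further Discussion

The walker interplay bounds the train–test gap of nonlinear GNNs from above, and bounds the worst-case gap from below on every instance. The two bounds meet after a rescaling of depth, and that rescaling is unavoidable.

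**Limitations.** The characterization is uniform over features. A particular trained model may have a much smaller gap, so representation-dependent bounds remain complementary. The term $a_t$ involves the test label laws, as Theorem 2 shows any such bound must. We do not claim optimal dependence on $K$ in the converse, or on $\rho$ and $\kappa$ in the remainder. Attention, skip connections and directed graphs are not covered.

## References

- Alon, Naor (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*
- Cai, Wang (2020). A note on over-smoothing for graph neural networks. arXiv:2006.13318.
- Chen, Donnat, Klopp, Schmidt-Hieber (2026). Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115.
- Deza, Laurent (1997). *Geometry of Cuts and Metrics.* Springer.
- Esser, Vankadara, Ghoshdastidar (2021). Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS.*
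- Gross, Nesme (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA.*
- Kopecká, Müller (2014). A product of three projections. *Studia Math.*
- Ledoux, Talagrand (1991). *Probability in Banach Spaces.* Springer.
- Linderman, Steinerberger (2018). Numerical integration on graphs: where to sample and how to weigh. arXiv:1803.06989.
- Liu, Zheng, Su, Wu (2026). Full-graph vs. mini-batch training: comprehensive analysis from a batch size and fan-out size perspective. arXiv:2601.22678.
- Ma, Deng, Mei (2021). Subgroup generalization and fairness of graph neural networks. *NeurIPS.*
- Mansour, Mohri, Rostamizadeh (2009). Domain adaptation: learning bounds and algorithms. *COLT.*
- Montúfar, Pascanu, Cho, Bengio (2014). On the number of linear regions of deep neural networks. *NeurIPS.*
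- Oono, Suzuki (2020). Graph neural networks exponentially lose expressive power for node classification. *ICLR.*
- Park et al. (2026). Transductive generalization for GNNs via optimal transport. arXiv:2603.09257.
- Sun, Li, Chen, Li, Wu, Ding, Yan (2024). InterpGNN: Understand and improve generalization ability of transductive GNNs through the lens of interplay between train and test nodes. *ICLR.*
- Vasileiou, Stoll, Morris (2025). Understanding generalization in node and link prediction. arXiv:2507.00927.

## A Related Works

**Generalization of GNNs.** Bounding the gap through train–test interplay is the proposal of Sun et al. (2024), building on Ma et al. (2021). Besides the works in Table 1, Liu et al. (2026) use a Wasserstein distance between training and test graphs to study mini-batch training. Chen et al. (2026) analyze semi-supervised GNNs through covering numbers. The worst-case gap studied here is a labeled analogue of the discrepancy distance in domain adaptation (Mansour et al., 2009).

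**Smoothing and quadrature.** Contraction of graph energies by GCN layers is due to Oono & Suzuki (2020) and Cai & Wang (2020). Lemma 1 combines that idea with the standard telescoping argument for heat flows and a splitting of the spectrum. Linderman & Steinerberger (2018) control quadrature error for band-limited functions by the equidistribution of walks from the sample. Their criterion is a precursor of $a_t$.

**Cuts and folds.** The cut decomposition of Euclidean metrics, and its stability under $d\mapsto1-e^{-\beta d}$, are classical (Deza & Laurent, 1997). Lemma 3 is a probabilistic form of these facts. Theorem 3 uses folding by ReLU layers (Montúfar et al., 2014) and the known device of turning a vector through many nearby projections (see Kopecká & Müller, 2014).

## B Proofs in Section 2

**Normalization for the upper bounds.** We may assume that the relevant $B_l$ are positive. Otherwise the embeddings in question are constant and the claims are immediate.

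Put $c_0=0$ and $c_l=\phi_l(c_{l-1})$. Replace $h_l$ by $(h_l-c_l)/B_l$, and replace $\phi_l(z)$ by $(\phi_l(c_{l-1}+B_{l-1}z)-c_l)/B_l$. Each update is now 1-Lipschitz and fixes zero, so $|h_l(i)|\le1$. The loss for label $k$ becomes

$$\ell_k(z)=\Phi^\gamma(\mathcal M(c_L+B_Lz,k)).$$

It takes values in $[0,1]$. It is $\sqrt2\rho$-Lipschitz, because $\mathcal M(\cdot,k)$ is a minimum of $\sqrt2$-Lipschitz functions.

We need two auxiliary lemmas.

**Lemma 2 (Comparison with a constant input).** *Let $P$ be any stochastic matrix, let the updates be 1-Lipschitz, and put $\Psi=\phi_{l+t}\circ\cdots\circ\phi_{l+1}$. For every vector $c$,*

$$|h_{l+t}(i)-\Psi(c)|\le\sum_vP^t(i,v)|h_l(v)-c|.$$

*Proof.* One layer gives $|h_{l+1}(i)-\phi_{l+1}(c)|\le\sum_vP(i,v)|h_l(v)-c|$. Iterate this inequality. ∎

A set *splits* a list of nodes if it contains some but not all of them.

**Lemma 3 (Random cut).** *Let $g$ map $V$ into a Euclidean space, and let $\beta>0$. There is a random set $T$, with the same law as its complement, such that*

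$$\Pr(T\text{ splits }u,v)=\tfrac12\big(1-e^{-\beta|g(u)-g(v)|}\big).\tag{6}$$

*Moreover, for all nodes $v_1,\dots,v_n$ and every vector $c$,*

$$\Pr(T\text{ splits }v_1,\dots,v_n)\le\frac\beta2\Big(\pi\sum_r|g(v_r)-c|^2\Big)^{1/2}.\tag{7}$$

*Proof.* Let $\xi$ be a standard Gaussian vector. For nonempty $D\subsetneq V$, put

$$c_D=\sqrt{\pi/2}\;\mathbb E\operatorname{Leb}\big\{s:\{v:\langle\xi,g(v)\rangle>s\}=D\big\}.$$

The sum of $c_D$ over the sets splitting $v_1,\dots,v_n$ is $\sqrt{\pi/2}$ times the expected range of the numbers $\langle\xi,g(v_r)\rangle$. For two nodes, this sum equals $|g(u)-g(v)|$. In general, the range is at most $(2\sum_r\langle\xi,g(v_r)-c\rangle^2)^{1/2}$, so the sum is at most $(\pi\sum_r|g(v_r)-c|^2)^{1/2}$.

Take independent Poisson variables $N_D$ with means $\beta c_D/2$, and an independent fair bit $\epsilon$. Let $T$ contain $v$ exactly when $\epsilon+\sum_{D\ni v}N_D$ is odd. A Poisson variable of mean $s$ is odd with probability $(1-e^{-2s})/2$, which gives (6). A list can be split only if $N_D\ge1$ for some $D$ that splits it. A union bound gives (7). ∎

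### B.1 Proof of Lemma 1

Write $l=L-t$ and $\Lambda=\Lambda_{t,L}$. With norms taken in $L^2(\mu)$, define

$$\mathcal E_t(h)=\|h\|^2-\|P^th\|^2=\tfrac12\sum_{i,j}\mu_iP^{2t}(i,j)|h(i)-h(j)|^2.$$

The quantity to be bounded is $\mathcal E_t(h_l)$. The last expression shows that a 1-Lipschitz update cannot increase $\mathcal E_t$.

Let $\Omega\subset[0,1]$ be the spectrum of $I-P^2$. For $u\in\Omega$, let $p_u(h)$ be the squared norm of the corresponding spectral projection of $h$. The function $\psi(u)=1-(1-u)^t$ is increasing and concave, with $\psi(0)=0$. We have

$$\mathcal E_t(h)=\sum_u\psi(u)p_u(h),\qquad p_u(Ph)=(1-u)p_u(h),\qquad\Lambda=\max_{u\in\Omega}\psi(u)(1-u)^l.$$

Also $\sum_up_u(h_k)\le1$ for every $k$.

The sequence $\mathcal E_1(h_k)$ is nonincreasing, and $\mathcal E_1(h_k)\le\|h_k\|^2-\|h_{k+1}\|^2$. Telescoping gives $\mathcal E_1(h_k)\le1/(k+1)$. Jensen's inequality, with any missing spectral mass placed at zero, then yields

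$$\mathcal E_t(h_k)\le\psi\big(1/(k+1)\big).\tag{8}$$

Let $u_-$ be the largest element of $\Omega$ not exceeding $1/(l+1)$. It exists because $0\in\Omega$. Since $(1-u_-)^l\ge1/e$, we have $\psi(u_-)\le e\Lambda$. If $u_-=\max\Omega$, this finishes the proof.

Otherwise, let $u_+$ be the next element of $\Omega$. Considering the cases $u\le u_-$ and $u\ge u_+$, we see that every $u\in\Omega$ satisfies

$$(1-u)\psi(u)\le(1-u_+)\psi(u)+u_+\psi(u_-).$$

Consequently,

$$\mathcal E_t(h_{k+1})\le(1-u_+)\mathcal E_t(h_k)+u_+\psi(u_-).$$

Choose $k\ge0$ with $1/(k+2)<u_+\le1/(k+1)$. Then $k<l$. Iterating from $k$ to $l$, and using (8) and concavity, gives

$$\mathcal E_t(h_l)\le\psi(u_-)+(1-u_+)^{l-k}\frac{\psi(u_+)}{(k+1)u_+}.$$

The function $u(1-u)^k$ increases on $[0,1/(k+1)]$. Hence

$$(k+1)u_+(1-u_+)^k\ge\Big(\frac{k+1}{k+2}\Big)^{k+1}\ge\frac1e.$$

It follows that $\mathcal E_t(h_l)\le e\Lambda+e\psi(u_+)(1-u_+)^l\le2e\Lambda$. ∎

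### B.2 Proof of Theorem 1

**Step 1: reduction to one endpoint.** Put $g=h_{L-t}$, $\Psi=\phi_L\circ\cdots\circ\phi_{L-t+1}$ and $\beta=\sqrt2\rho$. Given a node $i$, let $X_1,\dots,X_n$ be independent with law $P^t(i,\cdot)$. Set $D_r=|g(X_r)-g(X_1)|\in[0,2]$, and define

$$\omega(i)=\mathbb E\min\{1,\ \beta\,\mathbb E[D_2\mid X_1]\}.$$

Lemma 2 with $c=g(X_1)$ gives, for every label $k$,

$$\big|\ell_k(h_L(i))-\mathbb E\,\ell_k(\Psi(g(X_1)))\big|\le\omega(i).$$

The function $(k,v)\mapsto\ell_k(\Psi(g(v)))$ takes values in $[0,1]$. Its expectations under the two laws defining $a_t$ therefore differ by at most $a_t$. Thus

$$|r_{U,\gamma}(f)-r_{S,\gamma}(f)|\le a_t+\mathbb E_S\omega+\mathbb E_U\omega.\tag{9}$$

Since $\mathbb ED_2^2=2\sigma(i)^2$, we have $\omega\le2\rho\sigma$. Cauchy–Schwarz and Lemma 1 give

$$\mathbb E_U\sigma\le\sqrt{2e\kappa\Lambda_{t,L}}.\tag{10}$$

**Step 2: transfer from test nodes to training nodes.** Draw $T$ from Lemma 3, independently of the walkers. Let $\chi(i)$ be the probability that $T$ splits $X_1,\dots,X_n$. Since $T$ and its complement have the same law,

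$$\chi(i)=1-2\,\mathbb E_T\big[P^t(i,T)^n\big].$$

The law of $T$ does not depend on $i$. Therefore

$$\mathbb E_S\chi\le\mathbb E_U\chi+2b_{t,n}.\tag{11}$$

Applying (7) with $c=(P^tg)(i)$, and then Jensen's inequality, gives

$$\chi(i)\le\rho\sqrt{\pi n/2}\;\sigma(i).\tag{12}$$

We claim that $\omega\le18\chi$. Condition on $X_1$, so that $D_2,\dots,D_n$ are independent and identically distributed. Under this conditioning, put

$$p=\Pr(\beta D_2>1),\qquad Y=\mathbb E\min\{1,\beta\max_rD_r\}.$$

Let $c_*=1-1/e$, and recall that $1-e^{-s}\ge c_*\min\{1,s\}$ for $s\ge0$. Since $D_2\le2$, we have $\beta\,\mathbb ED_2\le Y+2\sqrt2\rho p$. Since $n-1\ge\rho$, we also have

$$Y\ge1-(1-p)^{n-1}\ge c_*\min\{1,\rho p\}.$$

Together these give

$$\min\{1,\beta\,\mathbb ED_2\}\le(1+2\sqrt2/c_*)\,Y.$$

Apply (6) to $X_1$ and a walker maximizing $D_r$. The conditional probability of a split is then at least $c_*Y/2$. Because $2(1+2\sqrt2/c_*)/c_*<18$, averaging over $X_1$ proves the claim.

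Combining the claim with (11) and (12), and using $n\ge2$,

$$\mathbb E_S\omega+\mathbb E_U\omega\le36b_{t,n}+\big(18\sqrt{\pi n/2}+2\big)\rho\,\mathbb E_U\sigma\le36b_{t,n}+24\rho\sqrt n\,\mathbb E_U\sigma.$$

Now (9), (10) and $24\sqrt{2e}<56$ prove (3).

**Two walkers.** Use Lemma 3 with intensity $1/2$ and only two walkers. By (6) and $D_2\le2$, their splitting probability lies between $c_*\mathbb ED_2/4$ and $\mathbb ED_2/4$. The argument for (11) gives

$$\mathbb E_S\mathbb ED_2\le\big(\mathbb E_U\mathbb ED_2+8b_{t,2}\big)/c_*.$$

Using $\omega\le\sqrt2\rho\,\mathbb ED_2$ and $\mathbb ED_2\le\sqrt2\sigma$, we obtain

$$\mathbb E_S\omega+\mathbb E_U\omega\le\frac{8\sqrt2}{c_*}\rho\,b_{t,2}+2\Big(1+\frac1{c_*}\Big)\rho\,\mathbb E_U\sigma.$$

Together with (9) and (10), this proves (4).

**Sampled labels.** Inequalities (3) and (4) hold for all label laws. Apply them after replacing $\eta_i$ by the point mass at $y_i$ for each $i\in S$. This turns $r_{S,\gamma}$ into $R_{S,\gamma}$ and leaves $b_{t,n}$ unchanged. The term $a_t$, whose coefficient in (9) is one, increases by at most

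$$Z_t=\frac1{2m}\sum_{k,v}\Big|\sum_{i\in S}\big(\mathbf 1[y_i=k]-\eta_i(k)\big)P^t(i,v)\Big|.$$

By independence, Cauchy–Schwarz and reversibility,

$$\mathbb EZ_t\le\frac1{2m}\sum_{k,v}\Big(\sum_{i\in S}\eta_i(k)P^t(i,v)^2\Big)^{1/2}\le\frac{\sqrt K}{2m}\Big(\sum_{i\in S}\sum_v\frac{P^t(i,v)^2}{\mu_v}\Big)^{1/2}=\frac12\sqrt{\frac{K\nu_t}m}.$$

Changing one label changes $Z_t$ by at most $1/m$. McDiarmid's inequality gives $\Pr(Z_t>\mathbb EZ_t+s)\le e^{-2ms^2}$. A union bound over $t\le L$ proves (5), on an event that does not depend on $\rho$, $\gamma$ or $f$. ∎

### B.3 Proof of Theorem 2

By rescaling the features, take $\gamma=1$. Given $z:V\to\mathbb R$ and a class $k$, use the features $(z_+,z_-)$, identity hidden weights, and the final weight $(1,-1)^\top e_k^\top$. This ReLU GCN outputs $(P^Lz)_+e_k$ and has $B_L\le\sqrt2\|z\|_\infty$. If $z\ge0$, one channel suffices and $B_L\le\|z\|_\infty$.

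The loss is $\Phi^1(P^Lz)$ for label $k$, and one for every other label. The gap of this network is therefore

$$\Delta_k[\operatorname{clip}(P^Lz)],\qquad\text{where }\ \Delta_k[F]=\mathbb E_S[\eta(k)F]-\mathbb E_U[\eta(k)F].$$

Consider all classes $k$ and the following choices of $z$, for $T\subseteq V$ and $\theta\in[0,1]$:

$$\mathbf 1_T,\qquad s_\theta(\mathbf 1_T-\theta),\qquad 1-s_\theta(\mathbf 1_T-\theta),\qquad\text{where }\ \frac1{s_\theta}=\max\{2/\rho,\,1-\theta\}.$$

The second choice has $\|z\|_\infty\le\rho/2$. The third takes values in $[0,1+\rho/2]\subseteq[0,\rho]$. So all these networks belong to $\mathcal H_L(\rho)$. Let $\Gamma$ be their largest gap, which is attained by compactness.

**The label term.** Let $T_k=\{v:\Delta_k[P^L(\cdot,v)]>0\}$. Then

$$a_L=\sum_k\Delta_k[P^L\mathbf 1_{T_k}]\le K\Gamma.$$

**The walker term.** Fix $T$, and put $u=P^L\mathbf 1_T$ and $\Delta=\sum_k\Delta_k=\mathbb E_S-\mathbb E_U$. For the second and third choices of $z$, the function $\operatorname{clip}(P^Lz)$ equals $s_\theta(u-\theta)_+$ and $1-s_\theta(u-\theta)_+$, respectively. Summing over $k$ and using $\Delta[1]=0$ gives

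$$|\Delta[(u-\theta)_+]|\le K\Gamma/s_\theta\le K\Gamma\,(2/\rho+1-\theta).$$

Since $u^n=\int_0^1n(n-1)\theta^{n-2}(u-\theta)_+\,d\theta$ and $n\le2\rho$,

$$|\Delta[u^n]|\le K\Gamma\,(2n/\rho+1)\le5K\Gamma.$$

Thus $1-\mathcal J_{L,n}\le5K\Gamma$, which is the first claim.

**Classification error.** For every real $a$,

$$\int_0^1\Phi^0(a-s)\,ds=\Phi^1(a),\qquad\int_0^1\Phi^\varepsilon(a-s)\,ds\le\Phi^1(a)+\varepsilon.$$

Take $(z,k)$ attaining $\Gamma$. By averaging, some $s\in[0,1]$ gives a network built from $(z-s,k)$ with $r_{U,0}-r_{S,\varepsilon}\ge\Gamma-\varepsilon$. In all three cases $\|z-s\|_\infty\le\rho$, so $B_L\le\sqrt2\rho$. ∎

### B.4 Proof of Theorem 3

Take $\gamma=1$, and give every node label 1. For a large integer $s$, put $t=s^2$, $L=q^2s^2$ and $C=4qs$.

**The graph.** Let $U$ be the cycle $\mathbb Z_C$, and let $Q$ be its simple random walk. For each $j\in U$, add nodes $j_1,\dots,j_t$, and set $S=\{j_t:j\in U\}$. For a large parameter $M$, assign the following weights:

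- $M^{t+1}$ to each cycle edge;
- $M^tQ^t(j,v)$ to the edge between $j_1$ and $v\in U$;
- $M^{t-r+1}$ to the edge between $j_r$ and $j_{r-1}$, for $2\le r\le t$.

As $M\to\infty$, the matrix $P$ tends to a stochastic matrix $P_\infty$. This limit follows $Q$ on $U$, moves from $j_r$ to $j_{r-1}$, and jumps from $j_1$ with law $Q^t(j,\cdot)$. In particular, $P_\infty^t(j_t,\cdot)=P_\infty^t(j,\cdot)$, so $\mathcal J_{t,4}\to1$. Also $\mu$ tends to the uniform law on $U$, so $\kappa\to1$.

By continuity, it suffices to construct a network whose gap under $P_\infty$ exceeds $1/(20q)$.

**Projections as ReLU layers.** Store a state $z\in\mathbb R^3$ with $|z|\le1$ as $O_l(z,2)\in\mathbb R^4$, where $O_l$ is orthogonal and $O_0=I$. Aggregation preserves this form. Layer $l$ applies the orthogonal map $O_lO_{l-1}^{-1}$, followed by ReLU. We use two kinds of layers.

- If $O_l(0,2)=(1,1,1,1)$, all coordinates are nonnegative. The update of $z$ is the identity.
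- Suppose $O_l(w,0)=e_1$ for a unit vector $w$, and $O_l(0,2)=\frac2{\sqrt3}(0,1,1,1)$. Only the first coordinate can be negative. The update projects $z$ onto the half-space $\{\langle w,z\rangle\ge0\}$.

A final layer of norm one outputs $\langle\xi,z\rangle_+e_1$ for a unit vector $\xi$. Such a network has $B_L\le\sqrt5<3$, and its loss is $1-\langle\xi,z\rangle_+$.

**Folding by projections.** Identify $\mathbb R^2\times\{0\}$ with $\mathbb C$, and fix a line in it through zero. In the plane perpendicular to this line, give the two sides of $\mathbb C$ the polar angles $0$ and $\pi$. For $r=1,\dots,R$, with $R\ge3$, project onto the half-space of angles $[\theta_r-\pi,\theta_r]$, where $\theta_r=\pi(1-r/R)$.

These projections fix one side of $\mathbb C$. They carry the other side onto it, multiplying its perpendicular coordinate by $\cos^R(\pi/R)$. As $R\to\infty$, they converge uniformly on the unit disc to the fold along the line.

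Folding successively along the lines at angles $0,\pi/2,\pi/4,\dots,\pi/q$ preserves the radius. It replaces the angle $\alpha$ by $\operatorname{dist}(\alpha,\frac{2\pi}q\mathbb Z)$. Put $\alpha_0=\pi/(2q)$ and

$$\zeta(re^{\mathrm i\alpha})=r\sin\big(\operatorname{dist}(\alpha,\tfrac{2\pi}q\mathbb Z)-\alpha_0\big).$$

We obtain a composition $\Psi$ of $F$ half-space projections, and a unit vector $\xi$, such that

$$|\langle\xi,\Psi(z)\rangle-\zeta(z)|\le\varepsilon_0:=\frac1{200q}$$

on the unit disc. The number $F$ depends only on $q$. Take $s$ large enough that $t>F$.

**The network.** Give $v\in U$ the initial state $e^{2\pi\mathrm iv/C}$, and give all other nodes state zero. Use identity updates in the first $L-t$ layers, and the projections forming $\Psi$ in the next $F$ layers. Then use identity updates until the output layer.

Put $\lambda=\cos(2\pi/C)$ and $\zeta_v=\zeta(e^{2\pi\mathrm iv/C})$. After $L-t$ layers, the state at $v\in U$ is $g(v)=\lambda^{L-t}e^{2\pi\mathrm iv/C}$.

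The output at $j_t$ is $\langle\xi,\Psi(\lambda^tg(j))\rangle_+$, which is within $\varepsilon_0$ of $\lambda^L(\zeta_j)_+$. Since $\lambda^L\to e^{-\pi^2/8}$ as $s\to\infty$, the mean training output is at least

$$e^{-\pi^2/8}\,\frac{1-\cos\alpha_0}{2\alpha_0}-\varepsilon_0-o(1).\tag{13}$$

By Lemma 2, the state at $v\in U$ after the projections is within $2\pi F/C$ of $\Psi(g(v))$. The output at $j\in U$ is therefore within $\varepsilon_0+o(1)$ of $\lambda^{L-t}((Q^{t-F}\zeta)_j)_+$.

We have $\zeta_{v+2s}=-\zeta_v$, so all Fourier frequencies of $\zeta$ are odd multiples of $q$. At these frequencies, the eigenvalues of $Q$ have modulus at most $\cos(\pi/(2s))$. Moreover, $\zeta$ has mean zero and root mean square at most $\alpha_0/\sqrt3+o(1)$. For a mean-zero function, the mean of the positive part is at most half the root mean square. Hence the mean test output is at most

$$e^{-(\pi^2/8)(1-q^{-2})}\,e^{-\pi^2/8}\,\frac{\alpha_0}{2\sqrt3}+\varepsilon_0+o(1).\tag{14}$$

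For $q\ge4$, we have $(1-\cos\alpha_0)/\alpha_0^2\ge0.49$ and $e^{-(\pi^2/8)(1-q^{-2})}/\sqrt3\le0.19$. Subtracting (14) from (13), the gap is at least

$$0.15\,e^{-\pi^2/8}\alpha_0-2\varepsilon_0-o(1)\ge\frac{0.058}q-o(1).$$

This exceeds $1/(20q)$ for all large $s$. ∎

## C Proofs in Section 4

### C.1 Proof of Proposition 1

We have $\mathbb E_S-\mathbb E_U=\frac N{N-m}(\mathbb E_S-\mathbb E_V)$, and the prefactor is at most two. The expectation of a convex function of a sum of sampled vectors does not decrease when sampling without replacement is changed to sampling with replacement (Hoeffding, 1963; Gross & Nesme, 2010). We may therefore bound deviations from $\mathbb E_V$ using independent uniform nodes $i_1,\dots,i_m$.

Since $P$ is symmetric, $\sum_{i,v}P^t(i,v)^2=\operatorname{tr}P^{2t}$. Bounding each deviation by its standard deviation and applying Cauchy–Schwarz gives

$$\mathbb Ea_t\le\sum_{k,v}\sqrt{\mathbb E_V[\eta_i(k)^2P^t(i,v)^2]/m}\le\sqrt{K\operatorname{tr}(P^{2t})/m}.$$

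For $b_{t,n}$, symmetrization with independent signs $\epsilon_r$ costs a factor two. The map $u\mapsto u^n$ is $n$-Lipschitz on $[0,1]$ and vanishes at zero. By the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12), removing it from the expected absolute supremum costs a factor $2n$. Thus

$$\mathbb Eb_{t,n}\le8n\sum_v\mathbb E\Big|\frac1m\sum_r\epsilon_rP^t(i_r,v)\Big|\le8n\sqrt{\operatorname{tr}(P^{2t})/m}.$$

Adding the two estimates proves the first claim. For the second, symmetry of $P$ gives

$$a_t\ge\mathbb E_SP^t(i,T)-\mathbb E_UP^t(j,T)\ge p-|T|/|U|\ge p-2|T|/N.\qquad∎$$

### C.2 Proof of Proposition 2

For $d\ge2$, take the Cayley graph of the permutations of $d+1$ symbols, generated by the transpositions $(1\ j)$. It is $d$-regular and has $m=(d+1)!$ nodes. Its diameter is at most $2d$, since each of the positions $2,\dots,d+1$ can be corrected with at most two swaps. Join two copies, $S$ and $U$, by the matching between corresponding nodes.

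Every train–test distance is at most $2d+1$, so $\mathcal I_{3d}\ge d$. Also $\mathcal I_0=0$, and $\mathcal I_L$ increases by at most one when $L$ increases by one. The degree $d_{\max}$ is $d+1$ or $d+2$, depending on whether the loop is counted. In either case, some $1\le L\le3d$ satisfies $|\mathcal I_L-d_{\max}/2|\le1$. For this depth,

$$(1-2\mathcal I_L/d_{\max})^2\le4/d^2.$$

Take $K=2$ and give every node label 1. Use the feature $e_1$ on $S$, the feature $e_2$ on $U$, and $W_l=I_2$ in every layer. The margin is $(d/(d+2))^L\ge e^{-6}$ on $S$, and its negative on $U$. With $\gamma=e^{-6}$, we get $R_{S,\gamma}(f)=0$ and $r_{U,0}(f)=1$. The same conclusions hold for unnormalized aggregation by $A+I$, which only multiplies the outputs by $(d+2)^L$.

Finally, $B_x=B_w=1$, $h=2$, $\Pi\le8^d$ and $\Sigma\le6d$. Since $m=(d+1)!$, both error terms in (1) tend to zero for fixed $\delta$. ∎
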